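# Robust ICP initialization in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolpakov and Werman initialize the Iterative Closest Point (ICP) algorithm by aligning the covariance ellipsoids of two unlabelled point clouds in $\mathbb R^d$ and trying all $2^d$ reflections of the principal axes. We replace this enumeration by a randomized search that takes polynomial time in both the dimension and the number of points. For every cloud with simple spectrum, and for noise of any kind and size, the resulting matching error is within a factor $400\kappa\sqrt d$ of the global optimum, where $\kappa$ is the inverse relative gap between the singular values. No asymmetry of the cloud is assumed. The exponent of $d$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We deduce bounds for multiplicative noise, additive noise, and clouds of different cardinalities.

## I. Introduction

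Registering two unlabelled point clouds means finding both a rigid motion and a correspondence between their points. The clouds need not be three-dimensional: non-rigid shape matching, for instance, is reduced to rigid matching in high dimension [6].

The ICP algorithm [2], [3] improves the motion and the correspondence in turn, and needs a good starting point. The algorithm *E–Init* of Kolpakov and Werman [1] obtains one from the principal axes. These leave $2^d$ candidates, which it tests one by one.

The main result of [1] concerns robustness. Under multiplicative noise of size $\sigma$, the computed and the true motion produce ellipsoids whose relative difference is at most $\sqrt{12d\sigma}+o(\sigma)$, with probability $1-O(\sigma)$. Similar bounds are given for additive noise and for extra points. This difference is the same for all $2^d$ candidates. The conclusion that the motion itself is accurate is qualitative, and it requires small noise and an asymmetric cloud.

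Several other guarantees are known. Branch and bound finds the optimum in dimension three [4]. Jubran et al. [5] approximate the optimal distance of arbitrary clouds within $(1+\sqrt2)^d$ in time $n^{O(d)}$. Dym and Lipman [6] show that the noiseless problem is equivalent to graph isomorphism. They also prove that a semidefinite relaxation is exact for clouds with simple spectrum and a "faithful" point, and stable as the noise tends to zero. Without noise, the reflections can be found in polynomial time by the methods of Leighton and Miller [7] and Babai, Grigoryev and Mount [8]. For random Gaussian clouds, Gong and Li [9] analyze the $2^d$ enumeration, and Niu, Schramm and Xu [10] give a polynomial-time algorithm in high dimension.

This note shows how to compute, in polynomial time, an orthogonal matrix $U$ such that
$$\min_{S}\|UPS-Q\|_F\le 400\,\kappa\sqrt d\;\min_{O,S}\|OPS-Q\|_F .$$
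Here $P$ is any centered cloud with simple spectrum, $Q$ is any centered cloud of the same size, $O$ ranges over orthogonal matrices, and $S$ over permutation matrices. To our knowledge, this is the first worst-case approximation ratio independent of the number of points that is attained in time polynomial in the dimension. We also show that $\sqrt d$ cannot be replaced by $d^{1/2-\varepsilon}$, even for $\kappa\le3$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The search imposes random linear equations over $\mathbb F_2$ on the unknown signs, as in the nearest codeword algorithm of Berman and Karpinski [11]. Unlabelled clouds do not come with such equations, and the main task is to produce reliable ones. For this we use a relaxation in the style of Sherali and Adams [12], Ball's Markov type inequality [13], and weight subtraction as in the local ratio method [14].

## II. Main algorithm

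A cloud is a matrix $X\in\mathbb R^{d\times n}$, $d\ge2$, with columns $x_i=(x_{ik})_{k\le d}$. Let $\overline X$ be the centered cloud and put $E_X=XX^t$. Let $U_X\in\mathrm O(d)$ diagonalize $E_X$, with the eigenvalues in non-increasing order. We identify the group $\mathrm{Ref}(d)$ of diagonal sign matrices with $\{\pm1\}^d$.

For a threshold $T\in(0,\infty]$, define
$$\operatorname{dist}_T(X,Y)^2=\min_{\varphi\in \mathrm{Sym}(n)}\sum_{i=1}^n\min\{\|x_i-y_{\varphi(i)}\|^2,\,T^2\}.$$
This distance satisfies the triangle inequality and is computed by solving an assignment problem. We write $\operatorname{dist}=\operatorname{dist}_\infty$. Its square bounds the nearest neighbor objective of ICP from above. Finite thresholds will be used for extra points.

A cloud $P$ has *simple spectrum* if its singular values satisfy $s_1>\dots>s_d\ge0$. In this case put
$$\gamma=\min_{k<d}(s_k-s_{k+1}),\qquad \kappa=\max_{k<d}\frac{s_k}{s_k-s_{k+1}}\ge1 .$$

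**Algorithm 1** (initialization)

1. Center $P$ and $Q$. If their sizes differ, pad the smaller one with zero columns.
2. Put $X=U_P^tP$ and $Y=U_Q^tQ$.
3. Obtain $D\in\mathrm{Ref}(d)$ from Algorithm 2 applied to $X,Y,T$.
4. Return $U=U_QDU_P^t$.

The matrices $U_QDU_P^t$ are the *candidates* of *E–Init*, and only Step 3 is new. We treat diagonalization as exact. Step 3 has polynomial bit complexity on rational data.

We now describe Step 3. We may assume that $T$ is finite, since any $T$ exceeding all $\|x_i\|+\|y_j\|$ has the same effect as $T=\infty$. Put
$$\ell=\lceil\log_2 4n\rceil,\qquad m=6\ell,\qquad \eta=\frac{\ell}{2d}.$$
If $d\le\ell$, there are at most $8n$ reflections and we try them all. So assume $d>\ell$, which gives $\eta<1/2$.

Let $H$ be a subgroup of $\mathrm{Ref}(d)$. For a set $J$ of coordinates, let $H_J$ be the restriction of $H$ to $J$. The *rank* of $J$ is $\log_2|H_J|$, and $J$ is *free* if $H_J=\{\pm1\}^J$. These are the usual rank and independence of the columns of a generator matrix of $H$ over $\mathbb F_2$.

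**Windows.** For each point $x_i$, start with the weights $w_k=x_{ik}^2$. While the support of $w$ has rank at least $m$, choose a free $m$-element subset $J$ of the support, and subtract $\theta_{iJ}=\min_{k\in J}w_k$ from each $w_k$, $k\in J$. Every step shrinks the support, so there are at most $d$ steps.

Let $F_i$ be the final support and put $R_i=\sum_{k\notin F_i}x_{ik}^2$. All the weight outside $F_i$ has been subtracted, so
$$\sum_{J\ni k}\theta_{iJ}\le x_{ik}^2,\qquad R_i\le m\sum_J\theta_{iJ}. \tag{1}$$
The *windows* are the singletons, the sets $F_i$, and all the chosen sets $J$. There are at most $d+n(d+1)$ windows, and each has $|H_J|\le2^m\le(8n)^6$.

**The relaxation.** Regard the $2n$ points of $X$ and $Y$ as distinct vertices. Join every $x_i$ to every $y_j$ by two edges, one called *kept* and one called *discarded*. Introduce non-negative unknowns $\pi_e$, $\pi_e^{J,a}$ and $\lambda_J(a)$, for edges $e$, windows $J$, and $a\in H_J$. For every window $J$ require
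$$\sum_a\lambda_J(a)=1,\qquad \sum_{e\ni z}\pi_e^{J,a}=\lambda_J(a)\quad\text{for every vertex } z, \tag{2}$$
$$\sum_a\pi_e^{J,a}=\pi_e,\qquad \sum_{a:\,a_k=s}\pi_e^{J,a}=\pi_e^{\{k\},s}\quad (k\in J,\ s\in H_{\{k\}}). \tag{3}$$
Define the costs
$$B_0=T^2\sum_{e\text{ discarded}}\pi_e,\qquad B_k=\sum_{e=x_iy_j\text{ kept}}\ \sum_s\pi_e^{\{k\},s}(sx_{ik}-y_{jk})^2 .$$
With $L=\operatorname{dist}_T(X,Y)$, require also
$$B_0+B_1+\dots+B_d\le B:=\frac{L^2}{6400\,d}. \tag{4}$$
Conditions (2)–(4) define a polytope $\mathcal K(X,H)$ with a description of polynomial size.

An *equation* is a triple $\xi=(J,\chi,b)$, where $J$ is a window, $\chi$ is a non-trivial character of $H_J$, and $b=\pm1$. Its *violation* is the following linear function on $\mathcal K(X,H)$:
$$v_\xi=\sum_{a:\,\chi(a)\ne b}\lambda_J(a).$$

**Algorithm 2** (search for the reflection, with failure probability $\delta$)

Make $\lceil 8n\ln(1/\delta)\rceil$ independent runs of the following steps. Return the recorded $g$ with the least $\operatorname{dist}_T(gX,Y)$.

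1. Set $g=1$ and $H=\mathrm{Ref}(d)$.
2. Record $g$. Stop if $H$ is trivial, if $\operatorname{dist}_T(gX,Y)=0$, or if $\mathcal K=\mathcal K(gX,H)$ is empty.
3. Find a probability distribution $\omega$ on the equations that minimizes $\max_{\mathcal K}\sum_\xi\omega_\xi v_\xi$.
4. Draw $(J,\chi,b)$ from $\omega$, and choose $h\in H$ with $\chi(h|_J)=b$.
5. Replace $g$ by $gh$ and $H$ by $\{h'\in H:\chi(h'|_J)=1\}$. Go to Step 2.

Step 3 is a linear program once the inner maximum is dualized. Each pass halves $H$, so a run draws at most $d$ equations. The total time is polynomial in the input size and $\log(1/\delta)$.

## III. Correctness of the algorithm

**Theorem 1.** *For all $X,Y\in\mathbb R^{d\times n}$ and all $T$, with probability at least $1-\delta$, Algorithm 2 returns $g$ such that*
$$\operatorname{dist}_T(gX,Y)\le80\sqrt d\,\min_{h\in\mathrm{Ref}(d)}\operatorname{dist}_T(hX,Y).$$

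The proof rests on the following fact: a fractional solution that is much cheaper than the current alignment nearly satisfies some equation.

**Proposition 2.** *If $L>0$ and $H$ is non-trivial, then at every point of $\mathcal K(X,H)$ some equation has $v_\xi<\eta$.*

*Proof.* Suppose that a point of $\mathcal K(X,H)$ has $v_\xi\ge\eta$ for all $\xi$. We show that $X$ and $Y$ are then both close to the average of $X$ over $H$, and hence too close to each other. Put $\epsilon=1/(16n)$ and fix $\tau\in\{6d,6d+1\}$.

*Step 1: a labelled random walk.* By (2) and (3), $\sum_{e\ni z}\pi_e=1$ at every vertex $z$. Let $z_0,\dots,z_\tau$ be the walk that leaves the current vertex along the edge $e$ with probability $\pi_e$. If $z_0$ is uniform on $X$, then each later vertex is uniform on $X$ or on $Y$, according to parity. We write $\mathbb P_i$ and $\mathbb E_i$ for the walk started at $x_i$.

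Given a window $J$ and the edges of the walk, label the steps independently: a step along $e$ gets the label $a\in H_J$ with probability $\pi_e^{J,a}/\pi_e$. By (2), conditionally on all earlier edges and labels, the next label has law $\lambda_J$. So, from any starting vertex, the labels are i.i.d. Let $A\in H_J$ be their product.

A non-trivial character $\chi$ takes each of its two values with $\lambda_J$-probability at least $\eta$. Hence
$$|\mathbb E_i\,\chi(A)|\le(1-2\eta)^\tau\le e^{-6\ell}.$$
By Fourier inversion, the total variation distance from the law of $A$ to the uniform law on $H_J$ is at most
$$2^me^{-6\ell}=(2/e)^{6\ell}\le4^{-\ell}\le\epsilon. \tag{5}$$

*Step 2: the walk follows its labels.* Let $\mathcal G$ be the event that all $\tau$ edges of the walk are kept. Put
$$p_i=1-\mathbb P_i(\mathcal G),\qquad c_{ik}=\mathbb E_i\big[(A_kx_{ik}-z_{\tau k})^2\,\mathbf 1_{\mathcal G}\big],\qquad c_i=\sum_kc_{ik}.$$
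Here $c_{ik}$ is computed with any window containing $k$. By (3), the joint law of the edges and $A_k$ is the same for all such windows. We claim that
$$T^2\sum_ip_i\le\tau B_0,\qquad\sum_ic_{ik}\le2\tau B_k. \tag{6}$$

For a uniform start in $X$, each step is discarded with probability $B_0/(nT^2)$. The first inequality follows by a union bound.

For the second, consider a chain on the pairs $(z,s)$, where $z$ is a vertex and $s=\pm1$. Draw an edge $zz'$ and its label $a$ for the window $\{k\}$. Move to $(z',sa)$ if the edge is kept, and stay in place otherwise. The transition matrix $M$ of this chain is symmetric.

Start the chain from the uniform distribution, and let $f_j$ be the value of $f(z,s)=sz_k$ at time $j$. Since $1-x^\tau\le\tau(1-x)$ on $[-1,1]$, we get the Markov type inequality [13]
$$\mathbb E(f_\tau-f_0)^2=2\langle f,(I-M^\tau)f\rangle\le2\tau\langle f,(I-M)f\rangle=\tau\,\mathbb E(f_1-f_0)^2=\frac{\tau B_k}{n}.$$
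The inner product is taken with respect to the uniform distribution. On $\mathcal G$ this chain follows the walk, so the left side is at least $\frac1{2n}\sum_ic_{ik}$. This proves (6).

*Step 3: little weight lies outside $F_i$.* We claim that
$$p_i\le\tfrac14\quad\Longrightarrow\quad R_i\le10\,c_i. \tag{7}$$
Let $J$ be one of the free sets chosen for $x_i$. Start the walk at $x_i$ and label it with the window $J$. Call $k\in J$ *wrong* if $A_k\ne\operatorname{sgn}(x_{ik}z_{\tau k})$, where $\operatorname{sgn}0=1$. A wrong coordinate satisfies
$$(A_kx_{ik}-z_{\tau k})^2\ge x_{ik}^2>0.$$

The word $(\operatorname{sgn}(x_{ik}z_{\tau k}))_{k\in J}$ has at most $n$ possible values. By Hoeffding's inequality, a uniform element of $\{\pm1\}^J$ lies within Hamming distance $m/4$ of one of them with probability at most $ne^{-m/8}\le1/4$. Since $J$ is free, (5) shows that with probability at least $1-\frac14-\epsilon-p_i\ge\frac7{16}$, the event $\mathcal G$ holds and more than $m/4$ coordinates are wrong. Therefore
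$$\frac m{10}\le\frac{7m}{64}\le\sum_{k\in J}\mathbb P_i(\mathcal G,\ k\text{ is wrong})\le\sum_{k\in J}\frac{c_{ik}}{x_{ik}^2}.$$
Multiplying by $\theta_{iJ}$, summing over $J$, and using both parts of (1) gives (7).

*Step 4: a coupling.* Let $W$ be the quadratic Wasserstein distance for the ground metric
$$\varrho(x,y)=\min\{\|x-y\|,T,L\}.$$
Let $\mu$ and $\nu$ be the uniform measures on the columns of $X$ and $Y$. By Birkhoff's theorem, $nW(\mu,\nu)^2=\sum_i\varrho(x_i,y_{\varphi(i)})^2$ for some permutation $\varphi$. Either one of these terms equals $L^2$, or the truncation at $L$ changes none of them. In both cases
$$\sqrt n\,W(\mu,\nu)\ge L. \tag{8}$$

Start the walk at $x_i$ and label it with the window $F_i$. Let $h$ be a uniformly random extension of $A\in H_{F_i}$ to an element of $H$. A coordinate $k\in F_i$ contributes exactly $c_{ik}$ to $\mathbb E_i[\|hx_i-z_\tau\|^2\mathbf 1_{\mathcal G}]$. For $k\notin F_i$ we use
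$$(h_kx_{ik}-z_{\tau k})^2\le8x_{ik}^2+2(|z_{\tau k}|-|x_{ik}|)^2 .$$
The last term depends only on the walk. Labelling the walk with $\{k\}$ instead shows that its expectation on $\mathcal G$ is at most $2c_{ik}$. Thus
$$\mathbb E_i\,\varrho(hx_i,z_\tau)^2\le T^2p_i+2c_i+8R_i .$$
If $p_i\le1/4$, we apply (7). If $p_i>1/4$, we use $\varrho^2\le T^2\le4T^2p_i$ instead. In either case,
$$\mathbb E_i\,\varrho(hx_i,z_\tau)^2\le82\,c_i+4T^2p_i. \tag{9}$$

By (5), we can couple $h$ with a uniform $h'\in H$ so that $\mathbb P_i(h\ne h')\le\epsilon$. Now take $i$ uniform. The law $\bar\mu$ of $h'x_i$ does not depend on $\tau$. From (4), (6), (9) and $\tau\le7d$ we obtain
$$nW(\bar\mu,\operatorname{law}(z_\tau))^2\le164\,\tau B+n\epsilon L^2\le\Big(\frac{1148}{6400}+\frac1{16}\Big)L^2<\frac{L^2}4 .$$
The law of $z_\tau$ is $\mu$ for $\tau=6d$ and $\nu$ for $\tau=6d+1$. The triangle inequality gives $\sqrt n\,W(\mu,\nu)<L$, which contradicts (8). ∎

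*Proof of Theorem 1.* Fix an optimal $g^*$, with distance $L^*$. Call $g$ *good* if $\operatorname{dist}_T(gX,Y)\le80\sqrt d\,L^*$. At the start of a run, $g^*\in gH$.

Suppose that $g^*\in gH$ and that $g$ is not good. Then $L=\operatorname{dist}_T(gX,Y)>0$, the group $H$ is non-trivial, and $(L^*)^2<B$. The element $h^*=gg^*\in H$ gives a point of $\mathcal K(gX,H)$, as follows. Take an optimal matching for $g^*$, using discarded edges for the pairs at distance greater than $T$. Let $\pi$ be its indicator, and concentrate $\lambda_J$ and $\pi^{J,\cdot}$ on $a=h^*|_J$. In particular, the run does not stop. At this point of the polytope, $v_\xi$ is the indicator of $\chi(h^*|_J)\ne b$.

By the minimax theorem, compactness, and Proposition 2,
$$\min_\omega\max_{\mathcal K}\sum_\xi\omega_\xi v_\xi=\max_{\mathcal K}\min_\xi v_\xi<\eta .$$
So $h^*$ satisfies the drawn equation with conditional probability at least $1-\eta$. In that case $g^*$ lies in the new coset.

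At most $d$ equations are drawn. A run therefore records a good element with probability at least
$$(1-\eta)^d\ge4^{-\eta d}=2^{-\ell}\ge\frac1{8n}.$$
The repetitions reduce the failure probability to $\delta$. ∎

## IV. Robustness to noise

From now on we assume that Algorithm 2 succeeds, and write $K=80\sqrt d$. If all reflections are enumerated as in [1] and compared by $\operatorname{dist}_T$, every bound involving $K$ holds with $K=1$. In this section $T=\infty$.

We need a perturbation bound of the standard Davis–Kahan kind (compare [15]).

**Lemma 3.** *Let $A$ have simple spectrum, with parameters $\gamma$ and $\kappa$, and let $Y$ be any cloud in $\mathbb R^d$. There is $D\in\mathrm{Ref}(d)$ such that $V=U_YDU_A^t$ satisfies*
$$\|VA-A\|_F\le\frac3\gamma\,\|E_Y-E_A-cI\|_F\quad\text{for all }c\in\mathbb R. \tag{10}$$
*If $A$ and $Y$ have the same size, then also*
$$\|VA-A\|_F\le4\kappa\,\|Y-A\|_F. \tag{11}$$

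*Proof.* Put $C=U_Y^tU_A$ and $D_{kk}=\operatorname{sgn}C_{kk}$. The columns of $C$ are unit vectors, so
$$\|VA-A\|_F^2=2\sum_ks_k^2(1-|C_{kk}|)\le2\sum_k\sum_{l\ne k}s_k^2C_{lk}^2. \tag{12}$$

Let $M=U_A\operatorname{diag}(\alpha)U_A^t$ and $M'=U_Y\operatorname{diag}(\beta)U_Y^t$, where $\alpha$ and $\beta$ are non-increasing. Then $\|M'-M\|_F^2=\sum_{l,k}(\beta_l-\alpha_k)^2C_{lk}^2$. The Hoffman–Wielandt inequality gives $\sum_l(\alpha_l-\beta_l)^2\le\|M'-M\|_F^2$. Since the rows of $C$ are unit vectors, the triangle inequality yields
$$\sum_{l,k}(\alpha_l-\alpha_k)^2C_{lk}^2\le4\|M'-M\|_F^2. \tag{13}$$

For (10), take $M=E_A+cI$ and $M'=E_Y$. Combine (12) and (13) with $s_k\le|s_l^2-s_k^2|/\gamma$ for $l\ne k$.

For (11), take $M=E_A^{1/2}$ and $M'=E_Y^{1/2}$. Use $s_k\le\kappa|s_l-s_k|$ for $l\neq k$, and the Araki–Yamagami inequality $\|E_Y^{1/2}-E_A^{1/2}\|_F\le\sqrt2\,\|Y-A\|_F$ from [16]. ∎

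**Theorem 4.** *Let $P,Q\in\mathbb R^{d\times n}$ be centered, and let $P$ have simple spectrum. Algorithm 1 runs in polynomial time, and with probability at least $1-\delta$ its output satisfies*
$$\operatorname{dist}(UP,Q)\le400\,\kappa\sqrt d\,\min_{O\in\mathrm O(d)}\operatorname{dist}(OP,Q). \tag{14}$$
*On the same event, whenever $Q=OPS+Z$ with $O$ orthogonal and $S$ a permutation matrix,*
$$\operatorname{dist}(UP,OP)\le6K\kappa\,\|Z\|_F. \tag{15}$$

*Proof.* Apply Lemma 3 to $A=OPS$ and $Y=Q$, with $U_A=OU_P$. Then $U^*=VO=U_QDU_P^t$ is a candidate, and
$$\|(U^*-O)P\|_F\le4\kappa\|Z\|_F,\qquad\operatorname{dist}(U^*P,Q)\le(1+4\kappa)\|Z\|_F. \tag{16}$$
By Theorem 1, $\operatorname{dist}(UP,Q)\le5K\kappa\|Z\|_F$. Minimizing over $O$ and $S$ gives (14), and the triangle inequality gives (15). ∎

The theorem allows $P$ to have symmetries. If $P$ is far from symmetric, the algorithm finds $U^*$ itself. Indeed, the proof gives $\operatorname{dist}(UP,U^*P)\le10K\kappa\|Z\|_F$. Hence $U=U^*$ as soon as
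$$10K\kappa\|Z\|_F<\min_{D\in\mathrm{Ref}(d),\,D\ne I}\operatorname{dist}(U_PDU_P^tP,\,P). \tag{17}$$
In that case the output satisfies (16), with no factor $K$.

### A. Multiplicative noise

Multiply the entries of $A=OPS$ by independent $\mathcal N(1,\sigma^2)$ variables, and let $Q=A+Z$ be the centered result. Before centering, the error has mean squared norm $\sigma^2\|P\|_F^2$, and its norm is a $\sigma\|P\|_F$-Lipschitz function of a standard Gaussian vector. Centering does not increase this norm.

By Gaussian concentration, $\|Z\|_F\le(1+u)\sigma\|P\|_F$ with probability at least $1-e^{-u^2/2}$. On this event, for every $\sigma>0$,
$$\frac{\operatorname{dist}(UP,OP)}{\|P\|_F}\le6K\kappa(1+u)\,\sigma .$$

The quantity estimated in [1] improves too. Weyl's inequality gives $\|UE_PU^t-E_Q\|_2\le\|E_Q-E_A\|_2$. So, with $\zeta=\|Z\|_2/s_1\le(1+u)\sigma\sqrt d$,
$$\frac{\|UE_PU^t-OE_PO^t\|_2}{\|E_P\|_2}\le\frac{2\|E_Q-E_A\|_2}{\|E_P\|_2}\le4\zeta+2\zeta^2 .$$
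Take $u=\sqrt{2\ln(1/\sigma)}$. As $\sigma\to0$, the bound is $O(\sigma\sqrt{d\ln(1/\sigma)})$ with probability at least $1-\sigma$, in place of $\sqrt{12d\sigma}$.

### B. Additive noise

Let $Q=A+Z$ with $Z=\overline N$, where $N$ has independent $\mathcal N(0,\sigma^2)$ entries. With probability at least $1-e^{-u^2/2}$ we have $\|Z\|_F\le\sigma(\sqrt{nd}+u)$. The root mean square error then satisfies
$$\frac{\operatorname{dist}(UP,OP)}{\sqrt n}\le6K\kappa\,\sigma\Big(\sqrt d+\frac u{\sqrt n}\Big).$$
The corresponding failure bound in [1] is $3nd\sigma+o(\sigma)$, which requires $\sigma$ to shrink with the number of points.

The candidate $U^*$ is more accurate still. Since $A$ is centered,
$$E_Q-E_A=AN^t+NA^t+ZZ^t .$$
Here $\mathbb E\|AN^t\|_F^2=d\sigma^2\|P\|_F^2$. The matrix $ZZ^t$ is Wishart with $n-1$ degrees of freedom, so
$$\mathbb E\|ZZ^t-(n-1)\sigma^2I\|_F^2=(n-1)d(d+1)\sigma^4.$$
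Now (10) with $c=(n-1)\sigma^2$ gives
$$\big(\mathbb E\|(U^*-O)P\|_F^2\big)^{1/2}\le\frac3\gamma\Big(2\sigma\sqrt d\,\|P\|_F+\sigma^2(d+1)\sqrt n\Big).$$
If $d$ and $\sigma$ are fixed, and $\|P\|_F$ and $\gamma$ are of order $\sqrt n$, the root mean square error of $U^*$ per point is $O(n^{-1/2})$. Under (17), $U^*$ is the output.

## V. Number of points discrepancy

With a finite threshold, each point without a partner costs at most $T^2$.

**Proposition 5.** *Let $P$ have simple spectrum and let $O\in\mathrm O(d)$. Suppose that, after centering and padding, the inputs of Algorithm 1 are, up to the order of the columns,*
$$P'=[\,P+Z_1,\ *\,],\qquad Q'=[\,OP+Z_2,\ *\,],$$
*where each $*$ stands for at most $q$ arbitrary columns. Put*
$$\beta=\|Z_1\|_F+\|Z_2\|_F+\frac3\gamma\big(\|E_{P'}-E_P\|_F+\|E_{Q'}-E_{OP}\|_F\big).$$
*Then, for every finite threshold $T$, the output satisfies*
$$\operatorname{dist}_T(UP',Q')\le K\sqrt{\beta^2+qT^2}.$$

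*Proof.* By (10), there are $V_1=U_{P'}D_1U_P^t$ and $V_2=U_{Q'}D_2U_P^t$ with
$$\|V_1P-P\|_F\le\tfrac3\gamma\|E_{P'}-E_P\|_F,\qquad\|V_2P-OP\|_F\le\tfrac3\gamma\|E_{Q'}-E_{OP}\|_F .$$
The matrix $U^*=V_2V_1^t$ is a candidate. By the triangle inequality,
$$\|U^*(P+Z_1)-(OP+Z_2)\|_F\le\beta.$$
Match the remaining columns arbitrarily and apply Theorem 1. ∎

In the setting of [1], a centered cloud $P$ with $n_0$ points and its image $OP$ receive extra points $\Delta P$ and $\Delta Q$, at most $q$ each. Put $\Delta=\max\{\|E_{\Delta P}\|_F,\|E_{\Delta Q}\|_F\}$.

Let $n_1$ be the size of $[P,\Delta P]$. Centering moves each point by $-\Delta P\,\mathbf 1/n_1$, so $\|Z_1\|_F^2\le q\Delta/n_0$. Also,
$$E_{P'}-E_P=\Delta P\,(I-\mathbf 1\mathbf 1^t/n_1)\,\Delta P^t$$
lies between $0$ and $E_{\Delta P}$ in the semidefinite order. The same holds for $Q'$, and hence
$$\beta\le2\sqrt{q\Delta/n_0}+6\Delta/\gamma. \tag{18}$$

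For any $T\ge\beta/\sqrt q$, the output therefore matches all but $2K^2q$ points to within distance $T$. If the extra points are bounded and $\gamma$ is of order $\sqrt{n_0}$, one may take $T$ of order $\sqrt{q/n_0}$.

## VI. Superposition of errors

Proposition 5 allows noise and extra points in both clouds at once. Suppose that the common part of one cloud is perturbed by $Z$. After a translation we may assume that $Z$ is centered, and we measure the extra points from this origin. We have
$$\|E_{P+Z}-E_P\|_F\le2s_1\|Z\|_F+\|Z\|_F^2,$$
and likewise with $OP$ in place of $P$. So each noisy cloud adds at most
$$\|Z\|_F+\frac3\gamma\big(2s_1\|Z\|_F+\|Z\|_F^2\big)$$
to the right side of (18). The norms of the multiplicative and additive parts of $Z$ were bounded in Section IV.

## VII. Possible modifications

One may ask whether the spectral assumption can be dropped, or the factor $\sqrt d$ reduced. Any finite approximation ratio for all clouds would solve the noiseless problem, and with it graph isomorphism [6, Theorem 1].

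For the second question we use a theorem of Song on the nearest codeword problem, as presented by Gao [17, Theorem 1.1]. Let $w$ be the least Hamming weight of a solution of a solvable system $Mv=b$ over $\mathbb F_2$ in $N$ unknowns. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate $w$ within a factor $N^{1-\varepsilon}$.

**Theorem 6.** *Fix $\varepsilon\in(0,1/2)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates $\min_{O}\operatorname{dist}(OP,Q)$ within a factor $O(d^{1/2-\varepsilon})$, even for centered clouds with $\kappa\le3$. The same holds for the minimum over $\mathrm{Ref}(d)$.*

*Proof.* We combine a product construction of the kind used in [18] with the familiar parity gadgets (see [19]). Assume that $N\ge2$, $b\ne0$, and $M$ has at most $N$ rows. Fix an integer $r\ge1/\varepsilon$.

Take the complete $N$-ary tree of depth $r$, with an unknown $y_u\in\mathbb F_2$ at each node. Require that the root has value $1$, and that the vector $v$ of the children of each internal node $u$ satisfies $Mv=y_ub$. A node of value $1$ needs at least $w$ children of value $1$, and $w$ suffice. A node of value $0$ needs none. So the least possible number of leaves of value $1$ is $w^r$.

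Introduce partial sums as new unknowns, so that each equation has at most three unknowns. Add unknowns $a_1,\dots,a_4$ and require that any three of them sum to zero, which forces all four to vanish. Use $a_1$ and $a_2$ to pad every non-trivial equation to exactly three unknowns. Repeat each equation obtained so far $N^r+1$ times. Finally, add the equation $y_u+a_3+a_4=0$ once for each leaf $u$.

The resulting system has $d=O(N^{r+1})$ unknowns and a polynomial number $\Lambda$ of equations. The least number of violated equations is $w^r$. No triple of unknowns occurs with both right-hand sides.

For each equation, on a triple $J$ and with right-hand side $c$, consider the eight vectors with entries $\pm1$ on $J$ and $0$ elsewhere. Put the four with sign product $1$ into $P$, and the four with sign product $(-1)^c$ into $Q$. Add the points $\pm2^k\Lambda e_k$, $k=1,\dots,d$, to both clouds.

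Both clouds are centered. The matrix $E_P=E_Q$ is diagonal, and its $k$-th entry lies between $2\cdot4^k\Lambda^2$ and $3\cdot4^k\Lambda^2$. Consecutive singular values thus have ratio at most $\sqrt{3/8}<2/3$, so $\kappa\le3$. The candidates are exactly the elements of $\mathrm{Ref}(d)$.

Suppose that an assignment $y$ violates $j$ equations, and put $g_k=(-1)^{y_k}$. The four points of a satisfied equation match exactly. The four points of a violated equation become integer points outside $Q$, and changing one sign matches them at a total cost of $16$. Hence
$$4j\le\operatorname{dist}(gP,Q)^2\le16j .$$
By (16), the minimum over $\mathrm{Ref}(d)$ is at most $13$ times the minimum over $\mathrm O(d)$. The squares of both minima therefore lie between $4w^r/169$ and $16w^r$.

An approximation of either minimum within $O(d^{1/2-\varepsilon})$ thus determines $w$ within a factor $O(N^{(1-2\varepsilon)(1+1/r)})$. For large $N$ this is less than $N^{1-\varepsilon}$. ∎

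## VIII. Conclusion

Ellipsoid initialization can be carried out in polynomial time in every dimension, with a matching error that is linear in the noise and a ratio that does not depend on the number of points. For a bounded inverse relative gap, the ratio $O(\sqrt d)$ has the best possible exponent unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

These results are theoretical, and we report no experiments. The linear programs are large, so in small dimension enumeration remains preferable, and the bounds of Sections IV–VI then hold with $K=1$. We do not know whether the joint dependence on $\kappa$ and $d$ in (14) is optimal.

## References

[1] A. Kolpakov and M. Werman, "An approach to robust ICP initialization," arXiv:2212.05332, 2022.

[2] P. Besl and N. McKay, "A method for registration of 3-D shapes," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 14, 1992.

[3] Y. Chen and G. Medioni, "Object modeling by registration of multiple range images," *Proc. ICRA*, 1991.

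[4] J. Yang, H. Li, D. Campbell, and Y. Jia, "Go-ICP: A globally optimal solution to 3D ICP point-set registration," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 38, 2016.

[5] I. Jubran, A. Maalouf, R. Kimmel, and D. Feldman, "Provably approximated ICP," arXiv:2101.03588, 2021.

[6] N. Dym and Y. Lipman, "Exact recovery with symmetries for Procrustes matching," arXiv:1606.01548, 2016.

[7] F. T. Leighton and G. L. Miller, "Certificates for graphs with distinct eigenvalues," manuscript, 1979.

[8] L. Babai, D. Grigoryev, and D. Mount, "Isomorphism of graphs with bounded eigenvalue multiplicity," *Proc. STOC*, 1982.

[9] S. Gong and Z. Li, "The Umeyama algorithm for matching correlated Gaussian geometric models in the low-dimensional regime," arXiv:2402.15095, 2024.

[10] X. Niu, T. Schramm, and J. Xu, "High-dimensional Procrustes matching via tree counts," arXiv:2607.08538, 2026.

[11] P. Berman and M. Karpinski, "Approximating minimum unsatisfiability of linear equations," *Proc. SODA*, 2002.

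[12] H. Sherali and W. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM J. Discrete Math.*, vol. 3, 1990.

[13] K. Ball, "Markov chains, Riesz transforms and Lipschitz maps," *Geom. Funct. Anal.*, vol. 2, 1992.

[14] R. Bar-Yehuda and S. Even, "A local-ratio theorem for approximating the weighted vertex cover problem," *Ann. Discrete Math.*, vol. 25, 1985.

[15] Y. Yu, T. Wang, and R. Samworth, "A useful variant of the Davis–Kahan theorem for statisticians," *Biometrika*, vol. 102, 2015.

[16] H. Araki and S. Yamagami, "An inequality for Hilbert–Schmidt norm," *Commun. Math. Phys.*, vol. 81, 1981.

[17] S. Gao, "Mathematics and efficiency of Song's CVP hardness reduction," arXiv:2610.39211, 2026.

[18] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," *J. Comput. Syst. Sci.*, vol. 54, 1997.

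[19] R. O'Donnell, J. Wright, C. Wu, and Y. Zhou, "Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs," arXiv:1401.2436, 2014.
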